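\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VC}{\mathrm{VC}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\E}{\mathbb{E}}

\title{Even when he speaks the truth\\[4pt]
\large A Short Proof of the Mistake Bound for Punctuated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aberl\'e, Quinn, and Saday showed that the epoch dimension $\ED_n(H)$ determines, up to a factor $O(\log T)$, how many mistakes it takes to learn a fixed concept over $T$ rounds when the distribution of the examples may change $n-1$ times without warning. Their learner combines $T^2$ copies of a layered version of Littlestone's algorithm through two stages of expert aggregation. We give a short, self-contained proof with no layers and no experts. A single deterministic learner predicts by orienting a cube, and starts again when it has erred too often. The only results we import are Hall's theorem and Markov's inequality. We recover the bound $12(1+\ln T)\ED_n(H)$ for a learner that does not know $n$. The constant falls to $3$ when $n$ is known, and to $1$ when the changes are also announced.
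\end{abstract}

\section{Introduction}

\begin{flushright}
\begin{minipage}{0.62\textwidth}
\small
A liar will not be believed, even when he speaks the truth.\par
\medskip
\raggedleft ---Aesop, ``The Shepherd's Boy,'' as retold by Joseph Jacobs\par
\end{minipage}
\end{flushright}
\medskip

Let $H\subseteq\{0,1\}^Q$ be a class of hypotheses on a set $Q$ of points, and let an unknown \emph{law} $c\in H$ label a stream of examples. The cost of predicting the labels is controlled by the VC dimension $\VC(H)$ if the points are i.i.d.\ \cite{VC71,HLW94}, and by the Littlestone dimension $\LD(H)$ if they are adversarial \cite{Lit88}. Aberl\'e, Quinn, and Saday \cite{AQS26} studied the streams in between, which consist of at most $n$ i.i.d.\ \emph{epochs}. They defined the epoch dimension $\ED_n(H)$ and proved that the optimal expected number of mistakes in $T$ rounds lies between $\frac{1-1/e}{2}\min(T,\ED_n(H))$ and $12(1+\ln T)\ED_n(H)$.

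Most of their work goes into the upper bound. Their base learner, the layered SOA, compares the epoch dimensions of version spaces, and settles ties by applying the one-inclusion graph theorem to auxiliary classes. To find the epochs they run fixed share over $T^2$ copies of it. This costs a further $O(n\log T)$ mistakes, which is too many when $n$ is much larger than $\ED_n(H)$. So they aggregate once more, with Littlestone's algorithm, and compare the epoch and Littlestone dimensions.

Our proof has two characters, both from the fable: a liar and an alarm. The \emph{liar} is a device that the learner simulates. Asked about a finite set of points, it proposes the labeling that leaves the least epoch dimension. If its answers to $n$ questions all turn out true, then the questions contain at most $\ED_n(H)$ points in total (Section~\ref{sec:liar}). The learner works in blocks of rounds and puts one question after each block, namely the largest subset of the block on which the liar would speak the truth. The size of this subset is the block's \emph{rank}.

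The proof rests on a fact about cubes that does not mention $H$ (Lemma~\ref{lem:orient}). It lets the learner get through an i.i.d.\ block with $O(\log T)$ mistakes per unit of rank. When a block exceeds this allowance, the learner sounds an \emph{alarm} and opens a new block. False alarms are rare, and every other alarm uses up a change of distribution, so $n$ blocks are usually enough. Since mistakes are charged to rank even in a block that straddles a change, the term $n\log T$ never arises (Section~\ref{sec:upper}). Together with the lower bound, for which we keep the argument of \cite{AQS26} (Section~\ref{sec:lower}), this gives their theorem with smaller constants (Theorem~\ref{thm:main}).

\section{Epoch trees and their dimension}

Throughout, $1\le\VC(H)<\infty$.

\begin{definition}[Epoch dimension \cite{AQS26}]
An \emph{epoch tree} of depth $n\ge1$ has $n$ levels of nodes, each holding a finite and possibly empty tuple of points. On every level but the last, the children of a node are indexed by the \emph{labelings} of its tuple, that is, by the binary strings of the same length. A \emph{path} starts at the root and selects a labeling on each of the $n$ levels, each selection determining the next node. The tree \emph{has $N$ points} if the lengths of the tuples add up to $N$ on every path. A class $V\subseteq H$ \emph{shatters} the tree if, for each path, one hypothesis in $V$ agrees with all the selected labelings. The largest $N$ for which $V$ shatters a tree of depth $n$ with $N$ points is $\ED_n(V)$.
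\end{definition}

A tuple in a shattered tree takes all its labelings, so its entries are distinct and number at most $\VC(H)$. Hence $0\le\ED_n(V)\le n\,\VC(H)$ for nonempty $V$. We put $\ED_0(V)=0$ for nonempty $V$, and $\ED_n(\emptyset)=-\infty$ for all $n\ge0$. For a labeling $\mu$ of a finite set $A\subseteq Q$, let $V_{A\to\mu}=\{h\in V:h|_A=\mu\}$.

\section{Basic properties and the liar}\label{sec:liar}

We need only one direction of the recursion for $\ED_n$ in \cite{AQS26}.

\begin{lemma}[Cutting and grafting]\label{lem:graft}
Let $V\subseteq H$. For $n\ge1$ and every integer $s$ with $0\le s\le\ED_n(V)$, the class $V$ shatters a tree of depth $n$ with $s$ points. For every $r\ge0$ and every finite $A\subseteq Q$,
\begin{equation}\label{eq:graft}
|A|+\min_{\mu\in\{0,1\}^A}\ED_r(V_{A\to\mu})\;\le\;\ED_{r+1}(V).
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, take a shattered tree with $\ED_n(V)$ points and keep only the first $s$ points along each path. For the second, we may assume that the minimum is some $s\ge0$. Each $V_{A\to\mu}$ then shatters a tree of depth $r$ with $s$ points (there is nothing to choose if $r=0$). Hang these trees below a root holding $A$.
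\end{proof}

Taking $A=\emptyset$ shows that $\ED_n(V)$ is non-decreasing in $n$. In particular, $\ED_n(H)\ge\ED_1(H)=\VC(H)\ge1$ for $n\ge1$.

\begin{definition}[The liar]
A \emph{liar for $r$ questions} starts from $V_0=H$ and is asked about finite sets $A_1,A_2,\dots$, at most $r$ of them. It answers $A_i$ with a labeling $\mu$ that minimizes $\ED_{r-i}\big((V_{i-1})_{A_i\to\mu}\big)$, breaking ties by a fixed rule, and it sets $V_i=(V_{i-1})_{A_i\to\mu}$.
\end{definition}

\begin{lemma}[Few truths]\label{lem:liar}
If the answers of a liar for $r$ questions to $A_1,\dots,A_p$ all agree with some $c\in H$, then $|A_1|+\dots+|A_p|\le\ED_r(H)$.
\end{lemma}

\begin{proof}
Every $V_i$ contains $c$, so its dimensions are nonnegative. By \eqref{eq:graft}, $|A_i|\le\ED_{r-i+1}(V_{i-1})-\ED_{r-i}(V_i)$. Sum over $i$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{definition}[The history game \cite{AQS26}]
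Let $n\ge1$, and let $T\ge2$ be known to the learner. The adversary picks a possibly random law $c\in H$, and splits the $T$ rounds into at most $n$ consecutive epochs. When an epoch opens, the adversary uses the history to fix its length and a distribution on $Q$. Each round of the epoch draws a fresh independent point $x$ from this distribution; the learner, who may randomize, guesses $c(x)$ and is then shown it. Let $M$ be the total number of mistakes. The minimax value of $\E[M]$ is $\Opt(H;n,T)$, or $\Opt^\circ(H;n,T)$ if the start of each epoch is \emph{announced} to the learner as it occurs. As in \cite{AQS26}, measurability is assumed throughout.
\end{definition}

\begin{theorem}[A random path \cite{AQS26}]\label{thm:lower}
$\Opt^\circ(H;n,T)\ge\frac{1-1/e}{2}\min\big(T,\ED_n(H)\big)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:graft}, $H$ shatters a tree of depth $n$ with $s=\min(T,\ED_n(H))$ points. Select a path by fair coin tosses, and let $c$ agree with it. For each nonempty tuple $A$ on the path in turn, play an epoch of $|A|$ uniform draws from $A$. Prolong the epoch that brings the count of points to $s$ until round $T$.

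Condition on the labelings selected above a given level. This fixes the tuple $A$ on that level and the rounds of its epoch, while the labels of $A$ remain independent fair coins. When a point of $A$ is first drawn in the epoch, nothing the learner has seen depends on its coin, so the guess is wrong with probability $\frac12$. Each point of $A$ is drawn with probability at least $1-(1-1/|A|)^{|A|}\ge1-1/e$. The epoch therefore costs at least $\frac{1-1/e}{2}|A|$ in expectation, and the sizes $|A|$ add up to $s$.
\end{proof}

\section{The upper bound}\label{sec:upper}

We first learn with announced boundaries, and then let the learner make the announcements itself.

\subsection{Learning from a liar}

In the cube $\{0,1\}^U$, two labelings that differ only at $x$ are joined by an edge in \emph{direction}~$x$. We use Hall's theorem \cite{Hal35}: finitely many finite sets have distinct representatives provided that, for every $k$, any $k$ of them together contain at least $k$ elements.

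\begin{lemma}[Orienting the cube]\label{lem:orient}
Let $U$ be finite, and let a labeling $\mu_A\in\{0,1\}^A$ be given for every $A\subseteq U$. The edges of $\{0,1\}^U$ can be oriented so that every vertex $\lambda$ has out-degree at most
\[
\rho(\lambda)=\max\{|A|:A\subseteq U,\ \lambda|_A=\mu_A\}.
\]
\end{lemma}

\begin{proof}
Give each vertex $\lambda$ a supply of $\rho(\lambda)$ tokens. We want each edge to take a token from one of its endpoints, and to point away from that endpoint. By Hall's theorem, it suffices to show that every nonempty set $W$ of vertices spans at most $\sum_{\lambda\in W}\rho(\lambda)$ edges.

Let $p_A(\lambda)=\mathbf 1[\lambda|_A=\mu_A]$. This is a product of factors $\lambda(x)$ or $1-\lambda(x)$, so it equals $\pm\prod_{x\in A}\lambda(x)$ plus monomials of lower degree. Hence the $p_A$ span all real functions on the cube, and the restrictions of some $|W|$ of them form a basis of $\mathbb R^W$. A nonzero term in the determinant of this basis indexes it as $(p_{A_\lambda})_{\lambda\in W}$ with $p_{A_\lambda}(\lambda)=1$. Thus $|A_\lambda|\le\rho(\lambda)$.

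Suppose that $W$ spans $e_x$ edges in direction $x$. These edges are disjoint, so the functions on $W$ that are constant on each of them form a space of dimension $|W|-e_x$. This space contains every $p_A$ with $x\notin A$, so at least $e_x$ of the sets $A_\lambda$ contain $x$. Therefore
\[
\sum_{x\in U}e_x\;\le\;\sum_{\lambda\in W}|A_\lambda|\;\le\;\sum_{\lambda\in W}\rho(\lambda).\qedhere
\]
\end{proof}

\begin{definition}[Playing a block]\label{def:block}
A \emph{block} is an interval of rounds, played with a liar that has a question left. Let $\mu_A$ be the answer that the liar would give if its next question were $A$. For each finite $U\subseteq Q$, fix an orientation of $\{0,1\}^U$ as in Lemma~\ref{lem:orient}.
\begin{itemize}
\item \emph{Predicting.} Let $U$ be the set of the block's points so far, including the current point $x$. If $x$ has already appeared in the block, repeat its label. Otherwise the labels of $U\setminus\{x\}$ single out an edge in direction $x$; predict the label that its head gives to $x$ (Figure~\ref{fig:cube}).
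\item \emph{Closing.} When the block ends, ask the liar about a largest $A\subseteq U$ with $\mu_A=c|_A$.
\end{itemize}
For the $m$-th round of the block, let $\varepsilon_m$ be the indicator of a mistake and let $\rho_m=\rho(c|_U)$. The learner knows both once the label is shown. The last $\rho_m$ is the \emph{rank} of the block.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={font=\footnotesize},
  v/.style={draw,circle,inner sep=2pt}]
\node[v,label=left:{$\rho=0$}] (a) at (0,0) {$00$};
\node[v,label=right:{$\rho=1$}] (b) at (2.4,0) {$01$};
\node[v,label=left:{$\rho=2$}] (c) at (0,1.6) {$10$};
\node[v,label=right:{$\rho=1$}] (d) at (2.4,1.6) {$11$};
\draw[->,thick] (b) -- node[below] {$x$} (a);
\draw[->,thick] (c) -- node[above] {$x$} (d);
\draw[->,thick] (c) -- node[left] {$u$} (a);
\draw[->,thick] (d) -- node[right] {$u$} (b);
\end{tikzpicture}
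\caption{The cube on two points $u,x$, for a liar that would answer $1$ about either point alone and $10$ about the pair. Having seen the label $1$ at $u$, the learner follows the top edge and predicts $1$ at $x$. If this is wrong, the liar is right about both points.}
\label{fig:cube}
\end{figure}

The number $\rho_m$ cannot decrease as $U$ grows, and a mistake requires an edge leaving $c|_U$, so
\begin{equation}\label{eq:mono}
\rho_1\le\rho_2\le\cdots\qquad\text{and}\qquad\varepsilon_m\le\rho_m.
\end{equation}
The liar is asked only questions that it answers truthfully. So by Lemma~\ref{lem:liar}, wherever the blocks begin and end,
\begin{equation}\label{eq:budget}
\text{the blocks played with one liar for $r$ questions have total rank at most }\ED_r(H).
\end{equation}

\begin{lemma}[The last point]\label{lem:last}
Fix $c$ and the state of the liar, and play a block on i.i.d.\ points $x_1,\dots,x_k$. Let $\mathcal G_m$ be the $\sigma$-field generated by the multiset $\{x_1,\dots,x_m\}$ and the sequence $x_{m+1},\dots,x_k$. Then $\E[\varepsilon_m\mid\mathcal G_m]\le\rho_m/m$.
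\end{lemma}

\begin{proof}
Given $\mathcal G_m$, the set $U$, the orientation of its cube, and $\rho_m$ are fixed, and the first $m$ points are in uniformly random order. A mistake requires $x_m$ to occur only once among them and to be the direction of an edge leaving $c|_U$. At most $\rho_m$ points qualify, and each comes last with probability $1/m$.
\end{proof}

\begin{theorem}[Announced boundaries]\label{thm:announced}
If the boundaries are announced, then playing each epoch as a block, with one liar for $n$ questions, gives $\E[M]\le(1+\ln T)\ED_n(H)$.
\end{theorem}

\begin{proof}
Condition on $c$, on the history before an epoch, and on the epoch's distribution and length $k$. By Lemma~\ref{lem:last} and \eqref{eq:mono}, the expected number of mistakes in the epoch is at most $\sum_{m\le k}\E[\rho_m]/m\le(1+\ln T)\,\E[\rho_k]$. Sum over the epochs and apply \eqref{eq:budget}.
\end{proof}

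\subsection{Hidden boundaries and false alarms}

\begin{definition}[Alarms]
Let $L=\log_2(2T^2)$. A \emph{run of length $r$} plays consecutive blocks with a fresh liar for $r$ questions. It sounds an \emph{alarm} and closes the current block as soon as
\[
\varepsilon_1+\dots+\varepsilon_m>L\rho_m.
\]
The run \emph{expires} at its $r$-th alarm, and otherwise lasts until round $T$, where its last block closes. An alarm is \emph{false} if its block lies within a single epoch.
\end{definition}

\begin{lemma}[One run]\label{lem:run}
Consider a run of length $r\ge1$ whose first round is determined by the preceding examples, and let $b\ge\ED_r(H)$ be an integer. The run makes at most $(L+1)b$ mistakes. If the adversary uses at most $r$ epochs, the run expires with probability at most $b/T$.
\end{lemma}

\begin{proof}
A block of $m$ rounds has no alarm before its last round. By \eqref{eq:mono}, it has at most $L\rho_m$ mistakes before that round and at most $\rho_m$ in it. Now \eqref{eq:budget} gives the first claim.

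We next show that a block ends in a false alarm with probability at most $1/T$. Condition on $c$, on the history before the block, and on the adversary's choices for the epoch in which the block begins. What remains of this epoch is a fixed number $k\le T$ of i.i.d.\ points. Define $\varepsilon_m$ and $\rho_m$ as though the block ran through all of them, and put $z_m=\varepsilon_m/\rho_m\in[0,1]$, with $0/0=0$. Lemma~\ref{lem:last} gives $\E[z_m\mid\mathcal G_m]\le1/m$. Moreover $\mathcal G_m$ determines $z_{m+1},\dots,z_k$, because predictions and ranks ignore the order of earlier points. Conditioning on $\mathcal G_1,\mathcal G_2,\dots$ in turn removes one factor at a time and yields
\[
\E\Big[\prod_{m=1}^k(1+z_m)\Big]\;\le\;\prod_{m=1}^k\Big(1+\frac1m\Big)\;=\;k+1\;\le\;2T.
\]
An alarm at a round $m\le k$ gives $z_1+\dots+z_m\ge(\varepsilon_1+\dots+\varepsilon_m)/\rho_m>L$. Since $1+z\ge2^z$ on $[0,1]$, the product then exceeds $2^L=2T^2$. By Markov's inequality this has probability at most $1/T$.

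A block that ends in an alarm has rank at least $1$, so by \eqref{eq:budget} only the first $b$ blocks of the run can do so. Hence, with probability at least $1-b/T$, no alarm is false. In that case every block with an alarm straddles a boundary between epochs. There are at most $r-1$ boundaries, so the run does not expire.
\end{proof}

\begin{theorem}[Hidden boundaries]\label{thm:hidden}
Without announcements, a deterministic learner that knows $n$ achieves $\E[M]\le3(1+\ln T)\ED_n(H)$. A single deterministic learner achieves $\E[M]\le12(1+\ln T)\ED_n(H)$ for all $n$ at once.
\end{theorem}

\begin{proof}
Let $N=\ED_n(H)$, and note that $L+2=3+2\log_2T\le3(1+\ln T)$. Knowing $n$, play one run of length $n$, and predict $0$ after it expires. Lemma~\ref{lem:run} gives $\E[M]\le(L+1)N+T\cdot N/T=(L+2)N$.

Not knowing $n$, use doubling. For $b=1,2,4,\dots$, let $r_b$ be the largest $r\in\{0,\dots,T\}$ with $\ED_r(H)\le b$. Play runs of lengths $r_1,r_2,r_4,\dots$ one after another, skipping those of length $0$. Let $b$ be the power of two with $N\le b<2N$. Then $r_b\ge\min(n,T)$, which bounds the number of epochs, so the learner gets past run $b$ with probability at most $b/T$. Therefore
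\[
\E[M]\;\le\;(L+1)(1+2+4+\dots+b)+T\cdot\frac bT\;\le\;2b(L+2)\;\le\;4N(L+2).\qedhere
\]
\end{proof}

\subsection{The optimal number of mistakes}

\begin{theorem}[The epoch dimension theorem]\label{thm:main}
Let $1\le\VC(H)<\infty$, $n\ge1$, and $T\ge2$, and write $N=\ED_n(H)$. Then
\[
\frac{1-1/e}{2}\min(T,N)\;\le\;\Opt^\circ(H;n,T)\;\le\;\Opt(H;n,T)\;\le\;\min\big(\LD(H),\ 3(1+\ln T)N\big),
\]
and $\Opt^\circ(H;n,T)\le(1+\ln T)N$. A deterministic learner that knows neither the boundaries nor $n$ makes at most $12(1+\ln T)N$ expected mistakes.
\end{theorem}

\begin{proof}
A learner may ignore announcements, so $\Opt^\circ\le\Opt$. The bound $\LD(H)$ is Littlestone's \cite{Lit88}. Recall that $\LD(V)$ is the supremum of the depths of the trees shattered by $V$ that have one point at every node. If it is finite, the two labels of a point cannot both preserve it, since grafting would give a deeper tree. Let $V$ be the class of hypotheses consistent with the data, and predict the label that preserves $\LD(V)$ if there is one; then each mistake lowers $\LD(V)$. The remaining claims are Theorems~\ref{thm:lower}, \ref{thm:announced}, and~\ref{thm:hidden}.
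\end{proof}

The theorem of \cite[Section 6.3]{AQS26} has $12$ in place of $3$, and $(2+\ln T)N$ for announced boundaries.

\begin{remark}[The layered SOA]
That theorem also names a learner achieving $(2+\ln T)N$, the layered SOA. Nothing above needs it, but for completeness we verify this clause too, following the argument of \cite{AQS26}. Let $V$ and $V'$ be the classes consistent with the data before and after epoch $j$, and put $r=n-j$, $f(\lambda)=\ED_r(V_{U\to\lambda})$, and $\Delta_j=\ED_{r+1}(V)-\ED_r(V')$. The $\Delta_j$ sum to at most $N$. The layered SOA predicts as in Definition~\ref{def:block}, with a different orientation. An edge points toward the larger value of $f$. If both ends have value $\tau$, it follows a fixed orientation of the subgraph on $C_\tau=\{\lambda:f(\lambda)\ge\tau\}$ with out-degrees at most $\VC(C_\tau)$. Lemma~\ref{lem:orient} supplies one: whenever $|A|>\VC(C_\tau)$, take for $\mu_A$ a labeling that $C_\tau$ omits.

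During the epoch, $f(c|_U)$ is non-increasing, starts at most at $\ED_{r+1}(V)$, and ends at $\ED_r(V')$. Both ends of the current edge have value at most its previous value, so a mistake on an untied edge lowers it. There are thus at most $\Delta_j$ such mistakes. On a tied edge $\tau=f(c|_U)$, and \eqref{eq:graft}, applied to a set shattered by $C_\tau$, gives $\VC(C_\tau)\le\ED_{r+1}(V)-\tau\le\Delta_j$. Counting the tied edges that leave $c|_U$ as in Lemma~\ref{lem:last} bounds the expected number of mistakes on them by $(1+\ln T)\E[\Delta_j]$. Summing over $j$ proves the clause.
\end{remark}

\section{Related work}

\textbf{The first proof.} The model, the dimension, and the theorem are due to Aberl\'e, Quinn, and Saday \cite{AQS26}, and theirs is the only earlier proof we know. Lemma~\ref{lem:graft} and Theorem~\ref{thm:lower} are theirs, as is the idea of paying for each epoch out of the dimension. The two proofs part ways after that. Lemma~\ref{lem:orient} does the work of the one-inclusion graph theorem, their lemma on high-value labelings, and their division into determined, decisive, and tied rounds. The alarm, with doubling when $n$ is unknown, does the work of fixed share, the second aggregation, and the comparison of $\ED_n$ with $\LD$.

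\textbf{Forbidden patterns.} The liar is a finite relative of the pattern avoidance functions of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff \cite{BHM21}. They take a winning strategy in the game on VCL trees, advance the game when the data match a proposed pattern, and pass the resulting constraints to the one-inclusion graph predictor. Each move of their game has a prescribed size. Our liar offers patterns of all sizes at once, and the learner pays for the largest one that comes true. With one point per block, the learner simply contradicts the liar, much as in Littlestone's algorithm \cite{Lit88}.

\textbf{Orientations and linear algebra.} Predicting by an orientation, and the symmetry argument of Lemma~\ref{lem:last}, come from Haussler, Littlestone, and Warmuth \cite{HLW94}. The reduction of bounded out-degrees to edge counts is classical \cite{Hak65}, and so is the use of polynomials that detect a missing labeling \cite{Smo97}. The count of the basis functions that depend on each direction is Pabbaraju's \cite{Pab26}. Building on \cite{HMMS26}, he uses it to bound the density of a one-inclusion graph by the dimension of the class. Lemma~\ref{lem:orient} adds the basis of pattern indicators and its matching with the vertices, which give each vertex a bound of its own.

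\textbf{Restarts and reverse martingales.} Wu, Grama, and Szpankowski \cite{WGS23} study processes with at most $K$ distinct conditional distributions, and bound regret in terms of $K$ and $\VC(H)$. One of their algorithms restarts exponential weights whenever an observed approximation error passes a fixed threshold. Our alarm is a restart rule of the same kind, with a threshold that grows with the rank. Revealing a sample backwards to control a sum of leave-one-out errors is a method of \cite{WHGS22,ACSZ23}. Lemma~\ref{lem:run} applies it to mistakes divided by rank.

\section{Conclusion}

The epoch dimension enters our upper bound as a limit on how much a liar can get right in $n$ questions. An orientation of the cube turns this limit into a mistake bound. Because the limit holds wherever the blocks end, the learner can choose their ends itself.

\textbf{Open problems.} (1) Our learner evaluates epoch dimensions and orients exponentially large cubes, so the question of efficiency raised in \cite{AQS26} remains. (2) We lose a factor $3$ when the boundaries are hidden, and a further factor $4$ when $n$ is unknown. How much of either loss is necessary?

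\end{document}
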